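# Sharp limits on the sample size saved by dependence among hypotheses in large-scale sequential multiple testing

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ data streams are observed one vector at a time, the oracle rule of Roy, De and Bhandari (2023) stops once the posterior false discovery and nondiscovery rates can both be held at given levels. For independent hypotheses its stopping time tends to a constant $n_0$ as $m\to\infty$. We determine how far a known dependent prior can lower this limit. We assume two simple, mutually absolutely continuous hypotheses, observations that are independent given the states, and a signal proportion that converges to a constant in $(0,1)$. Suppose the prior is within Kullback–Leibler divergence $\rho$ per hypothesis of the independent prior. Apart from boundary values of the levels, the possible limit laws of the oracle stopping time are exactly the laws $(p_n)$ on $\{1,\dots,n_0\}$ with $\sum_n p_n\rho_n\le\rho$, where $\rho_n$ is the Wyner–Ziv rate of a one-stream problem. We also find the least limiting expected sample size over all such priors and all tests that control both error rates. For Gaussian means, small $\rho$ and small levels in a fixed ratio, we give this limit in closed form to within $1+o(1)$ observations.

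## 1 Introduction

In many large studies each new subject supplies a measurement on every one of thousands of features. The cost is then driven by the number of subjects. One would like to stop recruiting as soon as the false discovery rate (FDR; Benjamini and Hochberg, 1995) and the false nondiscovery rate (FNR; Genovese and Wasserman, 2002) can both be controlled.

Optimality theory for tests with a common stopping time has mostly concerned vanishing error levels, with the number $m$ of hypotheses fixed or slowly growing (Song and Fellouris, 2017; He and Bartroff, 2021; Liu and Song, 2026). Roy, De and Bhandari (2023) fix the levels and let $m\to\infty$. Their oracle rule uses the local index of significance (LIS) of Sun and Cai (2009) and is defined for any prior on the states. They find its limiting stopping time $n_0$ only in the two-group model, where the states are independent.

The purpose of the LIS, however, is to exploit dependence. Sun and Cai (2009) and Chi (2011) study the effect of dependence in hidden Markov models at a fixed sample size. Heller and Rosset (2021) describe optimal fixed-sample rules, and Nie and Wu (2023) find the limiting FDR–FNR tradeoff under independence. These results leave open how many observations a given amount of dependence can save.

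This article answers that question for simple hypotheses, conditionally independent observations and a convergent signal proportion. Dependence is measured by the divergence $\rho$ per hypothesis from the independent prior. Our contributions are as follows.

**I.** We bound the dependence from below in terms of the realized stopping time and error counts of any test (Theorem 1).

**II.** We identify all limit laws of the oracle stopping time, apart from boundary values of the levels (Theorem 2). Each is attained by priors whose data look like two-group data until the step at which the rule stops.

**III.** We find the earliest limit under stationary ergodic priors. For all but finitely many $\rho$, a finite-state hidden Markov prior attains it (Theorem 3).

**IV.** We find the least limiting expected sample size over all priors with dependence at most $\rho$ and all tests controlling both rates (Theorem 4). We evaluate it for Gaussian means, small $\rho$ and small levels in a fixed ratio (Theorem 5).

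The tools come from information theory. The governing function is the rate–distortion function of Wyner and Ziv (1976), with two distortion measures. Theorem 1 is closely related to the strong converse for their problem, proved for finite alphabets by Oohama (2018) and Tyagi and Watanabe (2020). We use the same auxiliary variable as the latter authors, with two martingales in place of their change of measure. The extremal priors are superposition codes (Cover, 1972). They resemble the two-group model by the soft covering lemma (Wyner, 1975; Han and Verdú, 1993), whose proof we follow in the form given by Cuff (2013). Wu (2026) bounds the bit error rate of linear codes above the capacity of a binary symmetric channel, which in our terms concerns priors that are uniform on a subspace. To our knowledge, the connection with multiple testing and Theorems 2–5 are new.

Section 2 describes the model, and Section 3 gives the lower bound. Sections 4 and 5 treat the oracle rule and general tests. Section 6 treats Gaussian means. The proofs are in Appendices A–F.

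## 2 Model Description

The states $\boldsymbol\theta\in\{0,1\}^m$ have a known prior $\Pi_m$, and $\theta_i=1$ marks a signal. At time $n\ge1$ we observe $\mathbf X_n=(X_n^1,\dots,X_n^m)$. Let $\sigma_n$ be generated by $\mathbf X_1,\dots,\mathbf X_n$ and an independent randomizing variable.

**Assumption 1.** Given $\boldsymbol\theta$, the $X_n^i$ are independent, and $X_n^i$ has density $f_{\theta_i}$. The laws with densities $f_0$ and $f_1$ are distinct and mutually absolutely continuous. We take both densities to be positive.

**Assumption 2.** As $m\to\infty$, $\bar\theta=m^{-1}\sum_i\theta_i$ converges in probability to $\pi_1\in(0,1)$.

Put $\pi_0=1-\pi_1$, and fix $0<\alpha<\pi_0$ and $0<\beta<\pi_1$. A test $(T,\boldsymbol\delta)$ consists of an almost surely finite stopping time $T\ge1$ and a $\sigma_T$-measurable decision $\boldsymbol\delta\in\{0,1\}^m$. Write
$$R=\sum_i\delta_i,\qquad V=\sum_i(1-\theta_i)\delta_i,\qquad W=\sum_i\theta_i(1-\delta_i),$$
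so that $R=m\bar\theta-W+V$. The class $\Delta(\alpha,\beta)$ consists of the tests with
$$FDR=E\frac{V}{R\vee1}\le\alpha,\qquad FNR=E\frac{W}{(m-R)\vee1}\le\beta .$$

**The oracle rule.** Let $t_n^{*i}=P(\theta_i=0\mid\sigma_n)$. This is the LIS based on the cumulative log-likelihood ratios, which are sufficient. Let $r_n$ be the largest $k$ such that the $k$ smallest $t_n^{*i}$ average at most $\alpha$. Let $a_n$ be the largest $k$ such that the $k$ smallest $1-t_n^{*i}$ average at most $\beta$. Either number is $0$ if no such $k$ exists.

Algorithm 1 of Roy, De and Bhandari (2023), with pilot size one, stops at $\tau=\inf\{n:r_n+a_n\ge m\}$. It rejects the hypotheses with the $k$ smallest LIS values, for some $k\in[m-a_\tau,r_\tau]$. We break ties by index. Equivalently, $\tau$ is the first $n$ at which some $\sigma_n$-measurable decision satisfies
$$E[V-\alpha R\mid\sigma_n]\le0,\qquad E[W-\beta(m-R)\mid\sigma_n]\le0, \tag{1}$$
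and the rule makes such a decision. Posterior consistency gives $\tau<\infty$, and (1) puts the rule in $\Delta(\alpha,\beta)$.

**Dependence.** Let $\Pi_m^0$ make the states i.i.d. Bernoulli$(\pi_1)$, and define
$$\iota_m=\frac1m\log\frac{\Pi_m(\boldsymbol\theta)}{\Pi_m^0(\boldsymbol\theta)},\qquad D(\Pi_m)=E\,\iota_m .$$
Logarithms are natural, and $h$ is the binary entropy function. If $E\bar\theta=\pi_1$, then $D(\Pi_m)=h(\pi_1)-H(\boldsymbol\theta)/m$. If every state has mean $\pi_1$, this is the total correlation per hypothesis. For $\rho\ge0$, let $\mathcal P(\rho)$ be the set of sequences $(\Pi_m)$ that satisfy Assumption 2 and $\limsup_m D(\Pi_m)\le\rho$.

**A one-stream problem.** A *scheme of length $n$* consists of:

- a state $\vartheta\sim$ Bernoulli$(\pi_1)$ and a finite-valued variable $U$, with $q_U=P(\vartheta=1\mid U)$;
- data $Y_n=(X_1,\dots,X_n)$, i.i.d. with density $f_\vartheta$ given $(U,\vartheta)$;
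- a possibly randomized decision $d\in\{0,1\}$ based on $(U,Y_n)$.

Its *errors* are $P(\vartheta=0,d=1)$ and $P(\vartheta=1,d=0)$. Its *cost* is the mutual information
$$I(\vartheta;U\mid Y_n)=I(\vartheta;U)-I(U;Y_n). \tag{2}$$
For $v,w\ge0$, let $\Gamma_n(v,w)$ be the least cost of a scheme with errors at most $v$ and $w$. The error pairs compatible with the levels form the polygon
$$\mathcal Q=\{(v,w)\in[0,\infty)^2:\ (1-\alpha)v+\alpha w\le\alpha\pi_1,\ \ \beta v+(1-\beta)w\le\beta\pi_0\}.$$
Let $\mathcal Q^\circ$ be the part of $\mathcal Q$ where both inequalities are strict. Define
$$\rho_n=\min_{\mathcal Q}\Gamma_n,\qquad n^*(\rho)=\min\{n\ge1:\rho_n\le\rho\},\qquad n_0=n^*(0).$$

These quantities can be computed from concave envelopes in one variable. Fix $n$, and let $g_0,g_1$ be the densities of $Y_n$ under the two hypotheses. For $q\in[0,1]$ put
$$g_q=qg_1+(1-q)g_0,\qquad s(q,y)=\frac{qg_1(y)}{g_q(y)},\qquad H_n(q)=\int h(s(q,\cdot))\,g_q .$$
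For $\lambda=(\lambda_0,\lambda_1)\in[0,\infty)^2$ put
$$\psi(s)=h(s)-\min\{\lambda_0(1-s),\lambda_1s\},\qquad \Psi(q)=\int\psi(s(q,\cdot))\,g_q .$$
Let $\overline\Psi$ be the least concave majorant of $\Psi$, and let $G_n(\lambda)=H_n(\pi_1)-\overline\Psi(\pi_1)$.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) The least cost defining $\Gamma_n$ is attained. The function $\Gamma_n$ is convex and continuous, and $0\le\Gamma_n\le H_n(\pi_1)$. Also $\Gamma_n(0,0)>0$, and $H_n(\pi_1)\downarrow0$ as $n\to\infty$.*

*(b) $\Gamma_n(v,w)=\sup_\lambda\{G_n(\lambda)-\lambda_0v-\lambda_1w\}$.*

*(c) A scheme has cost zero exactly when $U$ is independent of $\vartheta$. Otherwise $I(U;Y_k)$ is strictly increasing in $k\ge0$.*

*(d) $n_0<\infty$, $\rho_1>\dots>\rho_{n_0}=0$, and $\rho_n=0$ for $n>n_0$.*

The proof is in Appendix F. By part (c), $n_0$ is the first sample size at which an ordinary test of one stream has errors in $\mathcal Q$. The next assumption excludes a tie at that sample size. It is used only to show that $P(\tau\le n_0)\to1$.

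**Assumption 3.** Some randomized test based on $Y_{n_0}$ alone has errors in $\mathcal Q^\circ$.

## 3 Lower bound for general priors

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then, with the supremum taken over all tests,*
$$\lim_{m\to\infty}\ \sup_{(T,\boldsymbol\delta)}E\Big[\Big(\Gamma_T\big(\tfrac Vm,\tfrac Wm\big)-\iota_m\Big)^+\Big]=0 .$$
*In particular, $E\,\Gamma_T(V/m,W/m)\le D(\Pi_m)+o(1)$.*

**Corollary 1.** *Under Assumptions 1 and 2, $E[(\rho_\tau-E[\iota_m\mid\sigma_\tau])^+]\to0$. In particular, $E\rho_\tau\le D(\Pi_m)+o(1)$.*

Both proofs are in Appendix A.

**Discussion:** A fixed-sample bound on expected error counts would not suffice here, because the observations are no longer conditionally independent on the event $\{T=n\}$. Theorem 1 bounds the realized counts, so a test gains nothing by waiting for a favourable sample.

## 4 Oracle rule under dependent priors

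### 4.1 Limit laws

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and let $\rho\ge0$.*

*(a) For every sequence in $\mathcal P(\rho)$, $P(\tau\le n_0)\to1$. Every subsequential limit law $(p_n)$ of $\tau$ satisfies*
$$\sum_{n=1}^{n_0}p_n\rho_n\le\rho. \tag{3}$$

*(b) Conversely, let $(p_n)$ be a law on $\{1,\dots,n_0\}$ satisfying (3). Then some sequence in $\mathcal P(\rho)$ has $P(\tau=n)\to p_n$ for all $n$. It can be chosen so that, whenever $p_n>0$, the law of $(\mathbf X_1,\dots,\mathbf X_{n-1})$ given $\tau=n$ is within $o(1)$ in total variation of the law of these vectors under $\Pi_m^0$.*

The proof is in Appendix B.

**Discussion:** With $\rho=0$, the theorem extends the limit $\tau\to n_0$ in Corollary 3 of Roy, De and Bhandari (2023) to all of $\mathcal P(0)$. If $n_0>1$, that limit fails somewhere in $\mathcal P(\rho)$ for every $\rho>0$.

Under independence the limiting sample size is known in advance. Under the priors of part (b) it cannot be forecast at all. While sampling continues, the data asymptotically reveal nothing about $\tau$ except that it has not yet occurred.

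### 4.2 Stationary priors

Let $\Pi_m$ now be the law of the first $m$ terms of a stationary ergodic sequence with $P(\theta_1=1)=\pi_1$. Its *dependence rate* is $\lim_m D(\Pi_m)$, which equals $h(\pi_1)$ minus the entropy rate.

**Theorem 3.** *Suppose Assumption 1 holds.*

*(a) If the dependence rate is at most $\rho$, then $P(\tau\ge n^*(\rho))\to1$.*

*(b) If $\rho>\rho_n$, there is such a sequence with dependence rate at most $\rho$ and $P(\tau\le n)\to1$. It can be taken to be a function of an irreducible finite-state Markov chain.*

*Hence $n^*(\rho)$ is the earliest possible limit of $\tau$ whenever $\rho\notin\{\rho_1,\dots,\rho_{n_0}\}$.*

The proof is in Appendix C.

## 5 Comparison with all competitors

The oracle rule satisfies (1) on every sample path. A general test may trade errors between paths, as Heller and Rosset (2021) and Nie and Wu (2023) observed for fixed samples. The exact bound must allow for this. On $[0,\pi_0]\times[0,\pi_1]$ define
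$$A(v,w)=\frac{v}{\pi_1-w+v},\qquad B(v,w)=\frac{w}{\pi_0-v+w},$$
with $0/0=0$. Let
$$N(\rho)=\inf\big\{EK:\ E\,\Gamma_K(v,w)\le\rho,\ \ EA(v,w)\le\alpha,\ \ EB(v,w)\le\beta\big\}, \tag{4}$$
where $(K,v,w)$ ranges over random elements of $\{1,2,\dots\}\times[0,\pi_0]\times[0,\pi_1]$. The mean of an integrable vector in $\mathbb R^4$ is a convex combination of at most five of its values. So five atoms suffice in (4). A single atom gives $N(\rho)\le n^*(\rho)$.

**Theorem 4.** *Suppose Assumption 1 holds, and let $\rho\ge0$.*

*(a) For any sequence in $\mathcal P(\rho)$ and any tests with $\limsup FDR\le\alpha$ and $\limsup FNR\le\beta$, we have $\liminf ET\ge N(\rho)$.*

*(b) For some sequence in $\mathcal P(\rho)$, there are tests in $\Delta(\alpha,\beta)$ with $ET\to N(\rho)$.*

The proof is in Appendix D.

**Discussion:** The lower bounds hold for every sequence of priors in the class, and they are attained by specially constructed ones. A particular prior, such as a two-state Markov chain, may save less. Dependent noise, composite hypotheses and estimation of the prior are not treated here.

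## 6 Gaussian means

In this section $\pi$ without a subscript is $3.14159\ldots$, and $\Phi$ is the standard normal distribution function. The limit $m\to\infty$ has already been taken in $N(\rho)$ and $n^*(\rho)$.

**Theorem 5.** *Let $f_0$ and $f_1$ be the $N(0,1)$ and $N(\mu,1)$ densities, with $\mu>0$ and $\pi_1$ fixed. Put*
$$\varepsilon=\sqrt{\alpha\beta}+\frac{\rho}{2\pi\sqrt{\pi_0\pi_1}},\qquad \nu=\frac4{\mu^2}\{\Phi^{-1}(\varepsilon)\}^2 .$$
*As $\alpha,\beta,\rho\to0$ with $\alpha/\beta$ fixed, where $\rho=0$ is allowed,*
$$\nu-o(1)\le N(\rho)\le n^*(\rho)\le\nu+1+o(1).$$

The proof is in Appendix E.

**Discussion:** Take $\pi_1=1/2$ and $\alpha=\beta$. Up to $1+o(1)$ observations, the most favourable dependence of size $\rho$ is then worth the same as raising both levels to $\alpha+\rho/\pi$ under independence.

In general $\nu\sim8\mu^{-2}\log(1/\varepsilon)$. Dependence of order $\alpha$ therefore saves only a bounded number of observations. If $\rho=\alpha^c$ with $0<c<1$, then $N(\rho)/n_0\to c$.

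## Appendix A: Proof of Theorem 1

The main step is the following inequality at a fixed time, proved in Appendix F.

**Lemma 2.** *Suppose Assumption 1 holds, and fix $n$ and $\lambda$. There is a constant $C=C(f_0,f_1,\pi_1,n,\lambda)$ such that, for every $m$, every prior and every $\sigma_n$-measurable decision,*
$$E\Big[\Big(G_n(\lambda)-\lambda_0\frac Vm-\lambda_1\frac Wm-\iota_m\Big)^+\Big]\le C\big(m^{-1/2}+E|\bar\theta-\pi_1|\big).$$

Fix $\eta>0$, and choose $k$ with $H_k(\pi_1)\le\eta$. On $\{T>k\}$ the positive part in Theorem 1 is at most $\eta+\iota_m^-$. Since $\log^+x\le x$,
$$E\,\iota_m^-\le m^{-1}E\big[\Pi_m^0(\boldsymbol\theta)/\Pi_m(\boldsymbol\theta)\big]\le 1/m .$$
For each $n\le k$, Lemma 1(a,b) and compactness give a finite set $\Lambda_n$ such that
$$\Gamma_n(v,w)\le\eta+\max_{\lambda\in\Lambda_n}\{G_n(\lambda)-\lambda_0v-\lambda_1w\}\quad\text{on }[0,1]^2 .$$
Apply Lemma 2 to the decision $\boldsymbol\delta\,1\{T=n\}$, and sum over $n\le k$ and $\lambda\in\Lambda_n$. The expectation in Theorem 1 is then at most $\eta+o(1)$, uniformly over tests. ∎

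**Proof of Corollary 1.** For the oracle decision, let $(\hat v,\hat w,\hat\pi)=E[(V/m,W/m,\bar\theta)\mid\sigma_\tau]$. By (1),
$$(1-\alpha)\hat v+\alpha\hat w\le\alpha\hat\pi,\qquad \beta\hat v+(1-\beta)\hat w\le\beta(1-\hat\pi).$$
Hence $c\,(\hat v,\hat w)\in\mathcal Q$ for $c=\min\{1,\pi_1/\hat\pi,\pi_0/(1-\hat\pi)\}$. Assumption 2 gives $c\to1$ in probability.

The functions $\Gamma_1,\dots,\Gamma_{n_0}$ are uniformly continuous on $[0,1]^2$, and $\rho_n=0$ for $n\ge n_0$. Therefore $E[(\rho_\tau-\Gamma_\tau(\hat v,\hat w))^+]\to0$. By Jensen's inequality,
$$\Gamma_\tau(\hat v,\hat w)-E[\iota_m\mid\sigma_\tau]\le E\big[(\Gamma_\tau(V/m,W/m)-\iota_m)^+\mid\sigma_\tau\big].$$
The mean of the right side tends to zero by Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We use two more lemmas, proved in Appendix F under Assumption 1.

**Lemma 3.** *Suppose Assumption 2 holds. Fix $n$ and $(v,w)\in\mathcal Q^\circ$. For each $m$, let $F\in\sigma_n$ and let $\boldsymbol\delta$ be $\sigma_n$-measurable. If $1_F\,\|(V/m,W/m)-(v,w)\|\to0$ in probability, then $P(F\cap\{\tau>n\})\to0$.*

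**Lemma 4.** *Take finitely many schemes with lengths $n_j\ge1$, costs $c_j>0$ and errors $(v_j,w_j)$. Take weights $p_j>0$ that sum to one, and let $\eta>0$. There are mixture priors $\Pi_m$ whose component label $J$ has law $(p_j)$, events $F_j\in\sigma_{n_j}$, and $\sigma_{n_j}$-measurable decisions $\boldsymbol\delta_j$, such that:*

*(i) $(\Pi_m)\in\mathcal P(\sum_jp_jc_j+\eta)$;*

*(ii) $P(F_j\,\triangle\,\{J=j\})\to0$;*

*(iii) given $J=j$, the decision $\boldsymbol\delta_j$ has $(V/m,W/m)\to(v_j,w_j)$ in probability;*

*(iv) given $J=j$, the law of $(\mathbf X_1,\dots,\mathbf X_{n_j-1})$ is within $o(1)$ in total variation of its law under $\Pi_m^0$.*

For $\eta\in(0,1)$, the *$\eta$-perturbation* of a scheme uses that scheme with probability $1-\eta$ and otherwise sets $U=d=\vartheta$. The choice is recorded in $U$. The errors are multiplied by $1-\eta$, so errors in $\mathcal Q$ move into $\mathcal Q^\circ$. A cost $c$ becomes $(1-\eta)c+\eta H_n(\pi_1)$, which lies in $(0,c+\eta]$.

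*Part (a).* Apply the test in Assumption 3 to each stream, with independent randomizations. By Assumption 2 and the law of large numbers given $\boldsymbol\theta$, $(V/m,W/m)$ converges to a point of $\mathcal Q^\circ$. Lemma 3 gives $P(\tau\le n_0)\to1$. Corollary 1 then gives (3).

*Part (b).* We may assume $n_0>1$. For each $n$ with $p_n>0$, take the $\eta$-perturbation of a scheme attaining $\rho_n$. Apply Lemma 4, labelling the components by their lengths. Then
$$\limsup_m D(\Pi_m)\le E\rho_J+2\eta .$$
By (ii), (iii) and Lemma 3, $P(\tau\le J)\to1$. Let $\zeta=\min_{n<n_0}(\rho_n-\rho_{n+1})$, which is positive by Lemma 1(d). Corollary 1 gives
$$E\rho_J+\zeta P(\tau<J)-o(1)\le E\rho_\tau\le E\rho_J+2\eta+o(1).$$
Hence $\limsup_m P(\tau\ne J)\le2\eta/\zeta$.

Now let $\eta=\eta_m\to0$ slowly enough. The resulting sequence lies in $\mathcal P(\rho)$, retains (iv), and has $P(\tau\ne J)\to0$. Since $p_n>0$, conditioning on $\{\tau=n\}$ instead of $\{J=n\}$ changes the law by $o(1)$ in total variation. ∎

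## Appendix C: Proof of Theorem 3

*Part (a).* The ergodic theorem gives Assumption 2. Together with the Shannon–McMillan theorem, it also shows that $\iota_m$ converges in $L^1$ to the dependence rate. Corollary 1 gives $E[(\rho_\tau-\rho)^+]\to0$. This proves (a), since $\rho_n>\rho$ for each of the finitely many $n<n^*(\rho)$.

*Part (b).* Choose $\eta$ with $\rho_n+2\eta<\rho$. Apply Lemma 4 to the $\eta$-perturbation of a scheme attaining $\rho_n$. This gives priors $\Pi_b$ on $\{0,1\}^b$ and decisions at time $n$.

Mix $\Pi_b$ with a point mass at the all-zero or all-one vector so that $E\bar\theta=\pi_1$ exactly. The weight needed tends to zero as $b\to\infty$. By convexity, $D(\Pi_b)$ increases by at most $o(1)$. We can therefore fix $b$ with $D(\Pi_b)\le\rho$ and $(EV/b,EW/b)\in\mathcal Q^\circ$.

Concatenate independent blocks with law $\Pi_b$, and shift the sequence by an independent phase $\phi$ that is uniform on $\{0,\dots,b-1\}$. The pair consisting of the current block and the position in it is a stationary irreducible finite Markov chain. So the sequence is stationary and ergodic, with mean $\pi_1$. Its entropy rate is $H(\Pi_b)/b$, and its dependence rate is $D(\Pi_b)$.

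It remains to recover the phase. Let $Q_j$ be the law of $(\theta_i)_{i\ge1}$ given $\phi=j$. Choose a bounded function $\chi$ with $\int\chi f_0=0$ and $\int\chi f_1=1$. For a finite index set $S$, the law of large numbers for finitely dependent sequences gives
$$\frac1k\sum_{l=0}^{k-1}\prod_{i\in S}\chi(X_1^{i+lb})\ \longrightarrow\ E_{Q_\phi}\prod_{i\in S}\theta_i .$$
Finitely many of these moments separate the distinct laws among the $Q_j$. So, with probability tending to one, $\mathbf X_1$ identifies the least $j$ with $Q_j=Q_\phi$.

Apply the block decision to each complete block of that phase, and accept the fewer than $2b$ remaining hypotheses. By the law of large numbers under $Q_j$, the error proportions converge to the point of $\mathcal Q^\circ$ fixed above. Lemma 3 completes the proof. ∎

## Appendix D: Proof of Theorem 4

*Part (a).* We may assume $\liminf ET<\infty$. Pass to a subsequence along which $ET$ tends to this value and $(T,V/m,W/m)$ converges in law to some $(K,v,w)$. By Assumption 2, $v\le\pi_0$ and $w\le\pi_1$. Theorem 1 and continuity give $E\,\Gamma_K(v,w)\le\rho$.

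The false discovery proportion equals $(V/m)/(\bar\theta-W/m+V/m)$. With $0/0=0$, this is a nonnegative lower semicontinuous function of $(\bar\theta,V/m,W/m)$. The portmanteau theorem gives $EA(v,w)\le\alpha$. In the same way, $EB(v,w)\le\beta$ and $EK\le\liminf ET$. Hence $N(\rho)\le\liminf ET$.

*Part (b).* Take a finitely supported triple that is feasible in (4) and has $EK\le N(\rho)+\eta$. For each atom choose a scheme attaining $\Gamma_K(v,w)$. Both $A$ and $B$ are nondecreasing in each argument, so we may replace $(v,w)$ by the actual errors of that scheme.

Now perturb each scheme. The denominators of $A$ and $B$ become positive, and
$$A\big((1-\eta)v,(1-\eta)w\big)=\frac{(1-\eta)v}{\eta\pi_1+(1-\eta)(\pi_1-w+v)} .$$
This is either zero or strictly smaller than $A(v,w)$. The same holds for $B$. The perturbed means of $A$ and $B$ are therefore strictly below $\alpha$ and $\beta$.

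Apply Lemma 4. Stop at the first time $n_j$ for which $F_j$ occurs, and use $\boldsymbol\delta_j$, taking the least such $j$. If no $F_j$ occurs, stop at $\max_jn_j$ and accept every hypothesis. By (ii), (iii) and bounded convergence, $ET\to EK$, and the test lies in $\Delta(\alpha,\beta)$ for all large $m$. The priors lie in $\mathcal P(\rho+2\eta)$.

Let $\eta=\eta_m\to0$ slowly enough, and use the oracle rule for the finitely many remaining $m$. ∎

## Appendix E: Proof of Theorem 5

For real $x\ge0$ let $e(x)=\Phi(-\mu\sqrt x/2)$. This function is convex and decreasing, and $e(\nu)=\varepsilon$. For fixed $y$,
$$e(x+y)/e(x)\to\exp(-\mu^2y/8)\qquad(x\to\infty). \tag{5}$$
Put $C_0=2\pi\sqrt{\pi_0\pi_1}$ and $b=\{\beta\pi_0/(\alpha\pi_1)\}^{1/2}$. Both are fixed.

*Asymptotics for one stream.* Let $t=n\mu^2$ and $c_n=(2\pi t)^{-1/2}\exp(-t/8)$, so that $e(n)\sim2c_n$. The log-likelihood ratio of $Y_n$ has density $c_n\exp\{\pm x/2-x^2/(2t)\}$, with the plus sign under $f_1$.

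For a function $\varphi$ on $[0,1]$, put $\tilde\varphi(z)=(e^{z/2}+e^{-z/2})\,\varphi(1/(1+e^{-z}))$. The substitution $z=x+\operatorname{logit}q$ gives
$$\int\varphi(s(q,\cdot))\,g_q=c_n\sqrt{q(1-q)}\int\tilde\varphi(z)\exp\Big\{-\frac{(z-\operatorname{logit}q)^2}{2t}\Big\}dz .$$
Suppose $\tilde\varphi$ is integrable and $\varphi(0)=\varphi(1)=0$. Then, uniformly in $q\in[0,1]$,
$$\int\varphi(s(q,\cdot))\,g_q=c_n\Big\{\sqrt{q(1-q)}\int\tilde\varphi+o(1)\Big\}. \tag{6}$$
Indeed, dominated convergence gives uniformity on compact subsets of $(0,1)$, and the factor $\sqrt{q(1-q)}$ controls the rest.

For the entropy, $\tilde h(z)=e^{z/2}\log(1+e^{-z})+e^{-z/2}\log(1+e^z)$. Hence
$$\int\tilde h=2\int_0^\infty x^{-3/2}\log(1+x)\,dx=4\pi .$$
Also $\int\min\{\lambda_0e^{-z/2},\lambda_1e^{z/2}\}\,dz=4\sqrt{\lambda_0\lambda_1}$. Choose $\lambda=(\pi b,\pi/b)$. Then $\int\tilde\psi=0$, so (6) gives $\sup_q|\Psi(q)|=o(c_n)$. Consequently
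$$G_n(\lambda)\sim H_n(\pi_1)\sim C_0\,e(n),\qquad \lambda_0\alpha\pi_1+\lambda_1\beta\pi_0=C_0\sqrt{\alpha\beta}. \tag{7}$$

*Lower bound.* Fix $\eta\in(0,1)$, and choose $k$ such that $G_n(\lambda)\ge(1-\eta)C_0e(n)$ for $n\ge k$. For a feasible triple in (4) with $EK<\infty$, let
$$S=\{K\ge k,\ v\le\eta\pi_1,\ w\le\eta\pi_0\}.$$
By Lemma 1(a), $\Gamma_K(v,w)+v+w$ is bounded below on $S^c$ by a positive constant that does not depend on the triple or on $\varepsilon$. Since $v\le A$ and $w\le B$, Markov's inequality gives $P(S^c)=O(\rho+\alpha+\beta)=O(\varepsilon)$.

On $S$ we have $v\le(1+\eta)\pi_1A$ and $w\le(1+\eta)\pi_0B$. By Lemma 1(b) and (7),
$$(1-\eta)C_0\,E[e(K)1_S]\le\rho+(1+\eta)C_0\sqrt{\alpha\beta}\le(1+\eta)C_0\,e(\nu).$$
Jensen's inequality and (5) now give
$$E[K\mid S]\ge\nu-\frac8{\mu^2}\log\frac{1+\eta}{1-\eta}-o(1),$$
uniformly over feasible triples. Finally, $EK\ge P(S)E[K\mid S]$ and $\varepsilon\nu\to0$. Since $\eta$ is arbitrary, $N(\rho)\ge\nu-o(1)$.

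*Upper bound.* Let $n=\lceil\nu+\eta\rceil$ and $u=e(n)/\varepsilon$. By (5), $\limsup u<1$. Consider the test that rejects when $\operatorname{logit}s(\pi_1,Y_n)>2\log b$. By (6), its errors are asymptotic to $e(n)\pi_1\sqrt{\alpha/\beta}$ and $e(n)\pi_0\sqrt{\beta/\alpha}$.

Use this test with probability $\sqrt{\alpha\beta}/\varepsilon$, and otherwise set $U=d=\vartheta$. The errors of this scheme are $(1+o(1))u\alpha\pi_1$ and $(1+o(1))u\beta\pi_0$, so they eventually lie in $\mathcal Q$. By (7), its cost is
$$\frac{\rho}{C_0\varepsilon}H_n(\pi_1)=(1+o(1))u\rho,$$
which is eventually at most $\rho$. Hence $n^*(\rho)\le\nu+1+\eta$ eventually. ∎

## Appendix F: Proof of Lemmas

**Proof of Lemma 1.** (a) The set $\mathcal R$ of pairs of type I and type II error probabilities of randomized tests of $g_0$ against $g_1$ is compact (Lehmann and Romano, 2005, Section 3.2). The function $H_n$ is continuous by dominated convergence. The cost of a scheme is $H_n(\pi_1)-EH_n(q_U)$. So the attainable triples of cost and errors form the section at $q=\pi_1$ of the convex hull of
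$$\big\{\big(q,\ H_n(\pi_1)-H_n(q),\ (1-q)a,\ qb\big):\ q\in[0,1],\ (a,b)\in\mathcal R\big\}.$$
This section is compact and convex. The least cost is therefore attained, and $\Gamma_n$ is convex and lower semicontinuous.

The scheme $U=d=\vartheta$ gives $\Gamma_n\le H_n(\pi_1)$. A closed convex function that is finite on a polyhedron is continuous on it (Rockafellar, 1970, Theorem 10.2). As the densities are positive, zero errors force $q_U\in\{0,1\}$. Hence $\Gamma_n(0,0)=H_n(\pi_1)>0$. Posterior consistency gives $H_n(\pi_1)\downarrow0$.

(b) The function $\Gamma_n$ is the supremum of its affine minorants. These have nonpositive slopes, because $\Gamma_n$ is bounded on the quadrant. The best intercept for slope $-\lambda$ is the least value, over all schemes, of the cost plus $\lambda_0v+\lambda_1w$. Minimizing first over $d$ leaves $H_n(\pi_1)-E\Psi(q_U)$. Minimizing next over laws of $q_U$ with mean $\pi_1$ gives $G_n(\lambda)$.

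(c) If $q_U$ is constant, the cost is zero. Suppose it is not constant. Given $Y_k=y$, every value of $U$ keeps positive probability. Moreover, $P(\vartheta=1\mid U,Y_k=y)$ is strictly increasing in $q_U$. So the conditional laws of $\vartheta$ and of $X_{k+1}$ both depend on $U$. This gives $I(\vartheta;U\mid Y_k)>0$ and $I(U;X_{k+1}\mid Y_k)>0$.

(d) Consistent tests eventually have errors in $\mathcal Q$, so $n_0<\infty$. Lengthen a scheme attaining $\rho_n$ by one observation, keeping the same decision. By (2) and (c), a positive cost strictly decreases, and a zero cost stays zero. ∎

**Proof of Lemma 2.** By conditioning on the randomizing variable, we may assume that $\boldsymbol\delta$ is a function of $\mathbf Y=(Y^1,\dots,Y^m)$. Here $Y^i$ holds the first $n$ observations of stream $i$. Write $Z\approx Z'$ if
$$E|Z-Z'|\le C\big(\sqrt m+mE|\bar\theta-\pi_1|\big)$$
for a constant $C$ of the permitted kind. A sum of $m$ martingale differences with bounded second moments is $\approx0$.

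Define
$$q_i=P(\theta_i=1\mid\theta_1,\dots,\theta_{i-1},Y^{i+1},\dots,Y^m),\qquad s_i=s(q_i,Y^i),$$
$$\mathcal F_i=\sigma(\mathbf Y,\theta_1,\dots,\theta_i),\qquad \mathcal B_i=\sigma(\boldsymbol\theta,Y^i,\dots,Y^m).$$
The first filtration increases with $i$, and the second decreases. The variable $q_i$ is measurable with respect to both $\mathcal F_{i-1}$ and $\mathcal B_{i+1}$.

The joint density of $(\theta_1,\dots,\theta_i,\mathbf Y)$ is $\prod_{k\le i}g_{\theta_k}(Y^k)$ times that of $(\theta_1,\dots,\theta_i,Y^{i+1},\dots,Y^m)$. This factorization and Assumption 1 give
$$P(\theta_i=1\mid\mathcal F_{i-1})=s_i,\qquad Y^i\mid\mathcal B_{i+1}\sim g_{\theta_i}. \tag{8}$$

*Step 1: calibration.* We claim that, for every measurable $\varphi$ with $|\varphi|\le1$,
$$\sum_i\varphi(q_i)(\theta_i-q_i)\approx0. \tag{9}$$
Put
$$Z_i=\varphi(q_i)\frac{g_{q_i}(Y^i)\,(\theta_i-s_i)}{g_0(Y^i)+g_1(Y^i)}=\varphi(q_i)\frac{\theta_i(1-q_i)g_0(Y^i)-(1-\theta_i)q_ig_1(Y^i)}{g_0(Y^i)+g_1(Y^i)} .$$
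By the first expression and (8), the $Z_i$ are martingale differences for $(\mathcal F_i)$, bounded by one. By the second expression and (8), $Z_i$ is $\mathcal B_i$-measurable and
$$E[Z_i\mid\mathcal B_{i+1}]=\kappa\,\varphi(q_i)(\theta_i-q_i),\qquad \kappa=\int\frac{g_0g_1}{g_0+g_1}>0 .$$
So both $\sum_iZ_i$ and $\sum_i(Z_i-E[Z_i\mid\mathcal B_{i+1}])$ have $L^2$ norm at most $\sqrt m$. Subtracting and dividing by $\kappa$ proves (9).

*Step 2: the posterior.* Let $\ell(1,s)=-\log s$ and $\ell(0,s)=-\log(1-s)$. By the chain rule, $-\log P(\boldsymbol\theta\mid\mathbf Y)=\sum_i\ell(\theta_i,s_i)$. Given $\mathcal F_{i-1}$, the $i$th term has mean $h(s_i)$ and second moment at most $8/e^2$. Since $\boldsymbol\delta$ is $\mathcal F_0$-measurable,
$$-\log P(\boldsymbol\theta\mid\mathbf Y)-\lambda_0V-\lambda_1W\approx\sum_i\{h(s_i)-\lambda_0(1-s_i)\delta_i-\lambda_1s_i(1-\delta_i)\}\le\sum_i\psi(s_i). \tag{10}$$

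*Step 3: reduction to one stream.* For $j=0,1$ let $\Psi_j(q)=\int\psi(s(q,\cdot))\,g_j$. These functions are bounded, and $\Psi(q)=q\Psi_1(q)+(1-q)\Psi_0(q)$. Using the filtration $(\mathcal B_i)$ and then (9),
$$\sum_i\psi(s_i)\approx\sum_i\Psi_{\theta_i}(q_i)=\sum_i\Psi(q_i)+\sum_i(\theta_i-q_i)(\Psi_1-\Psi_0)(q_i)\approx\sum_i\Psi(q_i).$$
Let $c$ be a supergradient of $\overline\Psi$ at the interior point $\pi_1$. By (9) with $\varphi=1$,
$$\sum_i\Psi(q_i)\le m\overline\Psi(\pi_1)+c\sum_i(q_i-\pi_1)\approx m\overline\Psi(\pi_1). \tag{11}$$

*Step 4: comparison with independence.* Let $P^0$ be the joint law under $\Pi_m^0$, and let $p$ and $p^0$ be the marginal densities of $\mathbf Y$ under $P$ and $P^0$. Bayes' formula gives
$$m\iota_m=\log P(\boldsymbol\theta\mid\mathbf Y)-\log P^0(\boldsymbol\theta\mid\mathbf Y)+\log\frac{p(\mathbf Y)}{p^0(\mathbf Y)}. \tag{12}$$
The negative part of the last term has mean at most $E[p^0(\mathbf Y)/p(\mathbf Y)]\le1$.

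Next, $-\log P^0(\boldsymbol\theta\mid\mathbf Y)=\sum_i\ell(\theta_i,s(\pi_1,Y^i))$. Given $\boldsymbol\theta$, these terms are independent, with second moments at most $8e^{-2}/\min(\pi_0,\pi_1)$. Their means depend only on $\theta_i$, and the two possible means average to $H_n(\pi_1)$ under the weights $\pi_0,\pi_1$. Hence
$$-\log P^0(\boldsymbol\theta\mid\mathbf Y)\approx mH_n(\pi_1).$$
Combining this with (10)–(12) gives
$$m\iota_m+\lambda_0V+\lambda_1W\ge m\{H_n(\pi_1)-\overline\Psi(\pi_1)\}-Z$$
for some $Z\approx0$. This is the assertion. ∎

**Proof of Lemma 3.** We have
$$\frac{V-\alpha R}m=(1-\alpha)\frac Vm+\alpha\frac Wm-\alpha\bar\theta,\qquad \frac{W-\beta(m-R)}m=\beta\frac Vm+(1-\beta)\frac Wm-\beta(1-\bar\theta).$$
On $F$, these bounded variables converge in probability to strictly negative constants. Since $F\in\sigma_n$, so do their conditional expectations given $\sigma_n$. Thus (1) holds on $F$, outside an event of vanishing probability. ∎

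**Proof of Lemma 4.** Let $U_j$ be the auxiliary variable of scheme $j$, and put $I_j=I(U_j;Y_{n_j})$. By Lemma 1(c) we can choose numbers with
$$I(U_j;Y_{n_j-1})<\gamma_j^-<\gamma_j<\gamma_j^+<I_j,\qquad \gamma_j>I_j-\eta/2 .$$
For each $j$, draw a codebook of $M_j=\lceil e^{m\gamma_j}\rceil$ words of length $m$. All entries are independent, and those of book $j$ are distributed as $U_j$. Write $q_{jli}$ for the value of $q_{U_j}$ at entry $i$ of word $l$.

Given the collection $\mathcal C$ of codebooks, define the prior as follows. Draw $J$ with law $(p_j)$, draw $L$ uniformly from $\{1,\dots,M_J\}$, and draw the $\theta_i$ independently from Bernoulli$(q_{JLi})$.

We first average over $\mathcal C$. Given $(J,L)=(j,l)$, the entries of the selected word, the states and the streams are then i.i.d. across $i$, as in scheme $j$. They are independent of all other words. In particular, $\boldsymbol\theta$ has averaged law $\Pi_m^0$.

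*Decoding.* Say that $(j,l)$ *fits* if, using the first $n_j$ observations,
$$\prod_i\frac{g_{q_{jli}}(Y^i)}{g_{\pi_1}(Y^i)}>e^{m\gamma_j^+}. \tag{13}$$
For the selected pair, the logarithms of the factors are i.i.d. with mean $I_j$. So this pair fits with probability tending to one. For any other pair, the product has mean one given the data. By Markov's inequality, the probability that some other pair fits is at most $\sum_jM_je^{-m\gamma_j^+}\to0$.

Let $F_j$ be the event that some word of book $j$ fits. Let $\boldsymbol\delta_j$ apply the decision of scheme $j$ to each stream, with the first fitting word in place of $U_j$. If no word fits, let it accept everything. Then (ii) and (iii) hold on average over $\mathcal C$.

*Dependence.* The average of $mD(\Pi_m)$ is
$$I(\boldsymbol\theta;\mathcal C)=I(\boldsymbol\theta;\mathcal C,J,L)-I(\boldsymbol\theta;J,L\mid\mathcal C).$$
The first term on the right equals $m\sum_jp_jI(\vartheta;U_j)$. The pair $(J,L)$ can be recovered from the data and $\mathcal C$ with vanishing error probability. By data processing and Fano's inequality, the second term is therefore at least
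$$H(J,L)-o(m)\ge m\sum_jp_j\gamma_j-o(m).$$
By (2), the average of $D(\Pi_m)$ is at most $\sum_jp_jc_j+\eta/2+o(1)$. Since $D\ge0$, Markov's inequality shows that the event
$$D(\Pi_m)\le\sum_jp_jc_j+\eta \tag{14}$$
has probability bounded away from zero for large $m$.

*Soft covering.* Fix $j$, and let $\xi_l$ be the product in (13) computed from the first $n_j-1$ observations. The law in (iv) has density $M_j^{-1}\sum_l\xi_l$ with respect to the law under $\Pi_m^0$. For fixed data, the $\xi_l$ are i.i.d. with mean one.

Split each $\xi_l$ according to whether it exceeds $e^{m\gamma_j^-}$. The lower part has variance at most $e^{m\gamma_j^-}$. With the data drawn under $\Pi_m^0$ independently of $\mathcal C$, it follows that
$$E\Big|\frac1{M_j}\sum_l\xi_l-1\Big|\le\Big(\frac{e^{m\gamma_j^-}}{M_j}\Big)^{1/2}+2E\big[\xi_1\,1\{\xi_1>e^{m\gamma_j^-}\}\big].$$
The first term tends to zero. The last expectation is the probability that $\xi_1>e^{m\gamma_j^-}$ when word $1$ generates the data. It tends to zero by the law of large numbers, since $\gamma_j^->I(U_j;Y_{n_j-1})$. So (iv) holds on average.

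*Fixing the codebooks.* Given $\mathcal C$, add up $E|\bar\theta-\pi_1|$, the probabilities in (ii), the mean distances in (iii) and the total variation distances in (iv). This nonnegative sum has average tending to zero. So it is $o(1)$ on a set of codebooks whose probability tends to one. For large $m$ that set meets the event (14), and any $\mathcal C$ in the intersection gives (i)–(iv). ∎
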